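# Sharp Mean Square Rates of the Distributed Subgradient Algorithm With Communication Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsmooth strongly convex costs and noisy links, Chen, Fradkov, Fu, Fu and Li obtained mean square rates for the distributed subgradient algorithm, the fastest being $O(T^{-1/3})$ after $T$ iterations. We prove that tuning cannot improve this order. For each horizon, we construct a planar 1-strongly convex problem with exact subgradients and Gaussian link noises on which the error is $\Omega(T^{-1/3})$. This holds for all predetermined balanced weights, consensus step sizes, subgradient step sizes in $[0,1/2]$ and averages of the iterates. A two-node, five-dimensional problem with state-dependent martingale noises gives the same bound for the iterates on every sample path, under every adaptive rule with nonnegative subgradient step sizes. For smooth strongly convex losses with an $\ell_p$-norm regularizer and noisy subgradients, the optimal exponent over the same predetermined step sizes is $p/(2p+1)$ for $1<p\le2$, and $1/2$ for $p=1$. The matching upper bounds hold over conditionally balanced, uniformly conditionally jointly connected random digraphs.

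## I. Introduction

### A. Related work

In the distributed subgradient algorithm ([2]), each node moves towards its neighbours and along a local negative subgradient. Over noisy links, the first movement needs its own step size $c(k)$ in addition to the subgradient step size $\alpha(k)$ ([3]). A large $c(k)$ admits much noise, and a small one leaves the nodes in disagreement.

Chen et al. [1] studied this algorithm with linearly growing subgradients, random digraphs, and additive and multiplicative noises. Suppose that the costs are strongly convex, $c(k)\asymp k^{-\gamma_1}$ and $\alpha(k)\asymp k^{-\gamma_2}$, with a large enough gain if $\gamma_2=1$. Then the mean square rates in [1, Theorem 3.4] have the exponent
$$\min\{\gamma_2-\gamma_1,\ 2\gamma_1-\gamma_2\}\le 1/3.$$
Doan, Maguluri and Romberg [4] had obtained the exponent $1/3$ for a projected version with random quantization, and $1/4$ for function values in the convex case. For smooth strongly convex costs, the exponent $1/2$ is approached in [5] and attained in [6]. The recent work [7] designs step sizes for smooth costs by optimizing an error bound. These results are upper bounds. They leave open whether the loss in the nonsmooth case is due to the analysis, the step sizes or the algorithm.

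The closest results on limitations that we know concern exact communication. Scaman et al. [8] proved oracle lower bounds for nonsmooth costs. Jakovetić, Xavier and Moura [9] proved a lower bound for the distributed gradient method with power-law step sizes. Choi and Kim [10] bounded the limiting error of the projected method by $O(\sqrt\alpha)$, improved this to $O(\alpha)$ on half-spaces, and asked whether the square root is necessary. Our construction exploits an analogous square-root effect in the unconstrained algorithm.

### B. Main contribution

I. We prove an $\Omega(T^{-1/3})$ bound under Gaussian link noises (Theorem 3.1). The problem depends on the horizon, but not on the weights or step sizes. These are predetermined, with balanced weights and $0\le\alpha(k)\le1/2$ for strong convexity modulus one. No monotonicity is required, so step-size restarts, local steps and repeated consensus rounds are covered, as is iterate averaging. The key is an occupation estimate: unless the consensus gain is large, a fixed fraction of the subgradient step mass is spent away from a narrow strip containing the optimum (Lemma 3.2).

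II. For two nodes in dimension five, we remove both the upper bound on $\alpha(k)$ and the requirement that the step sizes be predetermined (Theorem 3.2). The noises are state-dependent martingale differences admitted by [1].

III. We prove matching upper bounds in the network model of [1] (Theorem 3.3). The resulting optimal orders over the step sizes in I are listed below. The lower bounds in the last two rows use Gaussian subgradient noises.

| Strongly convex local costs | Best bound in [1] | Optimal order |
|---|---|---|
| General | $T^{-1/3}$ | $T^{-1/3}$ |
| Smooth plus $\ell_p$ norm, $1<p\le2$ | $T^{-1/3}$ | $T^{-p/(2p+1)}$ |
| Smooth plus separable, including LASSO | $T^{-1/3}$ | $T^{-1/2}$ |

Thus the rate can be improved for strongly convex LASSO regression, the motivating example of [1]. Yet replacing $\ell_1$ by $\ell_p$, with $p$ slightly above one, gives almost the worst case. For the $\ell_p$ examples we also find the exact order under power-law step sizes (Theorem 3.4).

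### C. Notations and symbols

$\|\cdot\|$: the Euclidean or spectral norm; $\|\cdot\|_F$: the Frobenius norm; $\mathbf 1$: the all-one vector; $a_\pm=\max\{\pm a,0\}$; $P_S$: the projection onto a closed convex set $S$; $\lambda_2$: the second smallest eigenvalue; $a_k\asymp b_k$: the ratio lies between positive constants for large $k$. A bar denotes the average over nodes. We write
$$\alpha(J)=\sum_{k\in J}\alpha(k),\qquad \Pi(t,k)=\prod_{k\le j<t}(1-\alpha(j)).$$
We repeatedly use $1-a\ge4^{-a}$ for $0\le a\le1/2$. Constants $C$ do not depend on time and may change between lines.

## II. Problem formulation

A network of $N\ge2$ nodes seeks the minimizer $x^*$ of $f=\sum_if_i$ on $\mathbb R^n$. From deterministic initial states, it runs the algorithm of [1]:
$$
\begin{aligned}
x_i(k+1)&=x_i(k)+c(k)\sum_{j}a_{ij}(k)\big(y_{ji}(k)-x_i(k)\big)-\alpha(k)\big(d_i(k)+\zeta_i(k)\big),\\
y_{ji}(k)&=x_j(k)+\psi_{ji}\big(x_j(k)-x_i(k)\big)\xi_{ji}(k),
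\end{aligned}\tag{1}
$$
where $d_i(k)\in\partial f_i(x_i(k))$ is given by a measurable selection.

Let $\mathcal A(k)=[a_{ij}(k)]$, with zero diagonal. Let $\mathcal L(k)$ be its Laplacian and $\widehat{\mathcal L}=(\mathcal L+\mathcal L^\top)/2$. The weights are *balanced* if $\mathbf 1^\top\mathcal L=0$. Stacking the nodes gives
$$X(k+1)=X(k)-c(k)(\mathcal L(k)\otimes I_n)X(k)-\alpha(k)d(k)+w(k),\tag{2}$$
where $w_i=c\sum_ja_{ij}\psi_{ji}\xi_{ji}-\alpha\zeta_i$. Put $X^*=\mathbf 1\otimes x^*$ and $\delta(k)=X(k)-\mathbf 1\otimes\bar x(k)$.

The upper bounds use three assumptions, all implied by those of [1, Theorem 3.4].

**Assumption 2.1.** Each $f_i$ is $\mu$-strongly convex, and $\|d\|\le\sigma_d\|x\|+C_d$ for all $x$ and $d\in\partial f_i(x)$.

**Assumption 2.2.** The sequences $\mathcal A(k),\xi(k),\zeta(k)$ are adapted to a filtration $\mathcal F(k)$. Given $\mathcal F(k-1)$, both noises have mean zero, $\xi(k)$ is independent of $\mathcal A(k)$, and the second moments of $\xi(k)$ and $\zeta(k)$ are at most $C_\xi$ and $\sigma_\zeta\|X(k)\|^2+C_\zeta$. Also, $|\psi_{ji}(x)|\le\sigma\|x\|+b$.

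**Assumption 2.3.** Almost surely, $E[\mathcal A(k)|\mathcal F(k-1)]$ is entrywise nonnegative and balanced, and $E[\|\mathcal L(k)\|^2|\mathcal F(k-1)]\le\rho_0^2$. There are an integer $h\ge1$ and $\theta>0$ such that
$$\lambda_2\Big(\sum_{j=mh}^{(m+1)h-1}E[\widehat{\mathcal L}(j)|\mathcal F(mh-1)]\Big)\ge\theta\quad\text{a.s. for all }m\ge0.$$

The lower bounds for predetermined step sizes use the following setting.

**Condition (G).** The matrices $\mathcal A(k)$ are deterministic and balanced, with arbitrary real weights. The intensities are $\psi_{ji}\equiv b>0$, and the $\xi_{ji}(k)$ are independent standard Gaussian vectors.

We next define the test problems. Let $u$ and $v$ be the first and last coordinates of $x$; they coincide if $n=1$. Put $K=2N+1$ and
$$f_i(x)=\tfrac12\|x\|^2-g_iu+H(x),\qquad g=3(K+2)\sqrt N\,(1,-1,0,\dots,0)^\top.\tag{3}$$
All nodes start at the last coordinate unit vector. We write $H_u,H_v$ for the corresponding coordinates of the selected subgradient of $H$.

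- **Hinge problem.** Here $n=2$, $\zeta\equiv0$, and
$$H(x)=\max\{2Nu,-u\}+(|u|-\beta v)_+,\qquad 0<\beta\le1.$$
Let $\chi$ be the indicator of $|u|>\beta v$. We select $H_v=-\beta\chi$, together with $H_u=2N+\chi$ if $u\ge0$ and $H_u=-1-\chi$ if $u<0$. Set $q=1$.
- **$\ell_p$ problem.** Here $H(x)=\|x\|_p-v$. The $\zeta_i(k)$ are independent standard Gaussian vectors, independent of the link noises. For $1<p\le2$, take $n=2$ and $q=2p/(p+1)$. For $p=1$, take $n=1$ and $q=2$.

Completing the square shows that the second problem is $\ell_p$-regularized least squares with Gaussian samples whose means differ between nodes.

In all cases,
$$H\ge H(0)=0,\qquad |H_u|\le K,\qquad H_v\le0.$$
Hence $x^*=0$, and Assumption 2.1 holds with $\mu=\sigma_d=1$ and with $C_d$ depending only on $N$.

## III. Main results

### A. Lower bounds for predetermined step sizes

**Theorem 3.1.** Assume Condition (G), and let $T\ge b^2$ be an integer. Consider an $\ell_p$ problem, or the hinge problem with a suitable $\beta$ depending only on $N,b,T$. For all deterministic $c(k)\in\mathbb R$ and $\alpha(k)\in[0,1/2]$, and all deterministic $\omega_0,\dots,\omega_T\ge0$ with sum one,
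$$\frac1N E\Big\|\sum_{t=0}^T\omega_tX(t)-X^*\Big\|^2\ge\eta\Big(\frac{b^2}{T}\Big)^{q/(q+2)}.$$
The constant $\eta>0$ depends only on $N$ and, for the $\ell_p$ problem, on $p$.

The exponent is $1/3$ for the hinge problem, $p/(2p+1)$ for $1<p\le2$, and $1/2$ for $p=1$.

Let $s_0=(p-1)/6$ for the $\ell_p$ problem with $p>1$, and $s_0=1$ otherwise. Given $0<s\le s_0$, set
$$r=\frac{s_0^{1-q/2}s^{q/2}}{N},\qquad \kappa=\frac1{4N(K+2)},$$
and take $\beta=\sqrt s$ in the hinge problem.

Define $D(k)=-\frac1N\sum_iH_v(x_i(k))\ge0$. Since the weights are balanced and $\sum_ig_i=0$,
$$\bar v(t)=B(t)+M(t)-\Pi(t,0)\bar v(0)_-,\tag{4}$$
where
$$B(t)=\Pi(t,0)\bar v(0)_++\sum_{k<t}\Pi(t,k+1)\alpha(k)D(k),\qquad M(t)=\sum_{k<t}\Pi(t,k+1)\bar w_v(k).$$
Here $\bar w_v$ is the last coordinate of $\bar w$. The bias $B(t)$ is nonnegative and $M(t)$ is centered Gaussian. Finally, let $\ell(k)=|c(k)|\,\|\mathcal L(k)\|$ be the consensus gain, and $\ell(J)=\sum_{k\in J}\ell(k)$.

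We use three lemmas, proved in Appendix A. They assume Condition (G) and the step sizes of Theorem 3.1. They allow any square-integrable initial state independent of the subsequent noises.

**Lemma 3.1.** We have $D(k)\ge r$ if $\bar v(k)<0$. The same holds if $\max_i|u_i(k)|>s$ and $\bar v(k)\le r$.

**Lemma 3.2.** Let $J=[\tau,t)$ be an integer interval with $1\le\alpha(J)\le3/2$ and $s(1+\ell(J))\le\kappa/48$. Then
$$\sum_{k\in J}\alpha(k)\,P\big\{\max_i|u_i(k)|>s\big\}\ge\kappa/32.$$

**Lemma 3.3.** Under the conditions of Lemma 3.2, $EB(t)\ge\kappa r/2048$.

**Proof of Theorem 3.1.** Let $s\le s_1:=\min\{s_0,\kappa/96\}$. The only property of the deterministic initial state that we use is $\bar v(0)\ge r$. We claim that, for every $t$,
$$\frac{EB(t)}r+s\sum_{k<t}\Pi(t,k+1)\ell(k)\ge\frac\kappa{2048}.\tag{5}$$

If $\alpha([0,t))<1$, then $B(t)\ge r/4$, and (5) holds. Otherwise, take the shortest $J=[\tau,t)$ with $\alpha(J)\ge1$. Then $\alpha(J)\le3/2$, and $\Pi(t,k)\ge1/8$ for $\tau\le k\le t$. If $s\ell(J)\le\kappa/96$, Lemma 3.3 gives (5). If not, the second term in (5) exceeds $\kappa/768$.

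Denote $\omega$-averages over time by hats, and put $W_k=\sum_{t>k}\omega_t\Pi(t,k+1)$. Then
$$\hat v:=\sum_t\omega_t\bar v(t)=\hat B+\hat M,\qquad \hat M=\sum_{k<T}W_k\bar w_v(k).$$
In particular, $E\hat B=E\hat v\le(E\hat v^2)^{1/2}$.

Since $\|\mathcal L\|\le2\sqrt N\|\mathcal A\|_F$,
$$\operatorname{Var}\bar w_v(k)\ge\frac{b^2c^2(k)\|\mathcal A(k)\|_F^2}{N^2}\ge\frac{b^2\ell^2(k)}{4N^3}.\tag{6}$$
We have $\hat v\ge\hat M$, and $\hat M$ is symmetric. By the Cauchy–Schwarz inequality,
$$E\hat v^2\ge E(\hat M_+)^2=\tfrac12E\hat M^2\ge\frac{b^2}{8N^3T}\Big(\sum_{k<T}W_k\ell(k)\Big)^2.$$
Averaging (5) with the weights $\omega_t$ therefore gives
$$(E\hat v^2)^{1/2}\Big(\frac1r+\frac{s\sqrt{8N^3T}}b\Big)\ge\frac\kappa{2048}.\tag{7}$$

Choose $s=s_1(b^2/T)^{1/(q+2)}$. Both terms in the bracket are then constant multiples of $(T/b^2)^{q/(2q+4)}$. By Jensen's inequality, the error in the theorem is at least $E\hat v^2$. ∎

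Rescaling gives a bound for convex costs without a uniform strong convexity modulus.

**Corollary 3.1.** Assume Condition (G) and $T\ge b^2$. There are convex costs on $\mathbb R^2$, depending only on $N,b,T$, with the following properties. Their subgradients are measured exactly, their linear growth constants depend only on $N$, and $\|x_i(0)-x^*\|=1$. For all step sizes and averaging weights in Theorem 3.1, the outputs $\hat x_i=\sum_t\omega_tx_i(t)$ satisfy
$$\frac1N\sum_iE\big[f(\hat x_i)-f(x^*)\big]\ge\eta\,(b^2/T)^{1/4},$$
where $\eta>0$ depends only on $N$.

**Proof.** Let $\mu=(b^2/T)^{1/4}$ and $s=\kappa\mu^2/96$. Replace the hinge costs by
$$\mu^{-1}f_i(\mu x)=\tfrac\mu2\|x\|^2-g_iu+H(x).$$
The states $\mu x_i(k)$ follow (1) for the original hinge problem, with step size $\mu\alpha(k)$, intensity $\mu b$ and initial last coordinate $\mu\ge r$. For this process, the bracket in (7) is at most $C/\mu$. Hence the unscaled output satisfies $E\hat v^2\ge1/C$. The new costs satisfy $f(x)-f(0)\ge N\mu\|x\|^2/2$, which proves the claim. ∎

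### B. Lower bound for adaptive step sizes

An adaptive rule might stop at a moment when the noise happens to cancel the bias. Noises orthogonal to the current state exclude this.

**Theorem 3.2.** For every $T\ge1$, there are two costs on $\mathbb R^5$, a fixed graph and a noise mechanism with the following properties. Assumptions 2.1–2.3 hold with absolute constants, and $\|x_i(0)-x^*\|=1$. For all $\mathcal F(k)$-measurable step sizes $\alpha(k)\ge0$ and $c(k)\in\mathbb R$, on every sample path,
$$\min_{0\le t\le T}\ \min_{i=1,2}\|x_i(t)-x^*\|^2\ge\frac{T^{-1/3}}{40000}.$$

The rule may thus use both cost functions, the whole history and the current measurements.

**Proof.** Write $x=(u,v,z)$ with $z\in\mathbb R^3$. Let $\beta=T^{-1/6}/4$ and $s=\beta^2$, and put
$$f_{1,2}(x)=\tfrac12\|x\|^2\mp2u+(|u|-\beta v)_+.$$
Then $x^*=0$. Take $x_i(0)=(0,1,0)$, $a_{12}=a_{21}=1$ and $\psi\equiv1$. Select the hinge subgradient $\chi\cdot(\operatorname{sgn}u,-\beta,0)$, where $\chi$ indicates $|u|>\beta v$ and $\operatorname{sgn}0=0$.

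At time $k$, choose orthonormal vectors $\mathbf n,\mathbf n'\in\mathbb R^3$ orthogonal to $z_1(k)$, as measurable functions of $z_1(k)$. With two fresh independent fair signs, set
$$\xi_{12}=\xi_{21}=\pm(0,0,\mathbf n),\qquad \zeta_1=\zeta_2=\pm(1+|v_1(k)|)(0,0,\mathbf n').$$
The assumptions hold with absolute constants. By induction, the two states are $(\pm u,v,z)$, and one step gives
$$
\begin{aligned}
u^+&=(1-\alpha-2c)u+\alpha(2-\chi\operatorname{sgn}u),\\
v^+&=(1-\alpha)v+\alpha\beta\chi,\\
\|z^+\|^2&=(1-\alpha)^2\|z\|^2+c^2+\alpha^2(1+|v|)^2.
\end{aligned}
$$

Fix a path and put $\eta=1/50$. Suppose that $\|x_1(t)\|\le\eta\beta$ for some $1\le t\le T$. With $\Pi_k=\Pi(t,k)$, the third recursion yields
$$\sum_{k<t}\Pi_{k+1}^2\big[c^2(k)+\alpha^2(k)(1+|v(k)|)^2\big]\le\eta^2s.\tag{8}$$

*Step 1: the final steps are small.* Let $\tau\ge0$ be the least index with $\sum_{\tau<j<t}\alpha(j)<1$, and let $J=[\tau,t)$. Backward induction using (8) gives
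$$\Pi_{k+1}\ge1/4,\qquad \max\{\alpha(k),|c(k)|\}\le4\eta\beta\le1/50\qquad(k\in J).$$
In particular, $\Pi_k\ge1/8$ on $J$. If $\tau=0$, then $v(t)\ge1/8$, which is impossible. Hence $1\le\alpha(J)\le3/2$. By (8) again,
$$\sum_{k\in J:\,\alpha(k)>s}\alpha(k)\le16\eta^2,\qquad s\sum_{k\in J}|c(k)|\le4\eta\beta^3\sqrt T=\frac\eta{16}.\tag{9}$$

*Step 2: the hinge is seldom active.* Let $k_1\le\tau$ be the least nonnegative index such that $\alpha\le1$ on $[k_1,t)$. If $k_1=0$, then $\Pi_{k_1}v(k_1)\ge0$. Otherwise $\alpha(k_1-1)>1$, so
$$|v(k_1)|\le\alpha(k_1-1)(1+|v(k_1-1)|),$$
and (8) gives $\Pi_{k_1}v(k_1)\ge-\eta\beta$.

On $[k_1,t]$, the sequence $\Pi_kv(k)$ has increments $\Pi_{k+1}\alpha(k)\beta\chi(k)\ge0$, and its last value is at most $\eta\beta$. Therefore
$$\sum_{k\in J}\alpha(k)\chi(k)\le8\eta,\qquad v(k)\le8\eta\beta\le\beta\quad(k\in J).\tag{10}$$

*Step 3: the consensus gain is insufficient.* Let $\Phi$ be the projection onto $[-4s,4s]$, and put $m(k)=\alpha(k)+2|c(k)|$, which is less than one on $J$. The function $\Phi$ is nondecreasing, and $|\Phi(au)-\Phi(u)|\le4s|a-1|$ for $a\ge0$. Thus, for every $k\in J$,
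$$\Phi(u(k+1))-\Phi(u(k))\ge-4s\,m(k).$$
If also $\chi(k)=0$ and $\alpha(k)\le s$, then $|u(k)|\le s$ by (10), and $|u(k+1)|\le4s$. In that case the increment is at least $2\alpha(k)-s\,m(k)$.

Summing over $J$ and using (9) and (10),
$$8s\ge2(1-8\eta-16\eta^2)-6s-\eta/2.$$
Hence $14s>1.6$, contradicting $s\le1/16$. Since $(\eta\beta)^2=T^{-1/3}/40000$, the theorem follows. ∎

### C. Matching convergence rates

Consider the step sizes
$$c(k)=\frac{c_0}{(k+k_0)^{\gamma_1}},\qquad\alpha(k)=\frac{\alpha_0}{(k+k_0)^{\gamma_2}},\qquad\tfrac12<\gamma_1<\gamma_2\le1,\tag{11}$$
where $c_0,\alpha_0>0$, $k_0\ge1$, and $\mu\alpha_0\ge2$ if $\gamma_2=1$. Put
$$\epsilon_k=k^{-(\gamma_2-\gamma_1)},\qquad\nu_k=k^{-(2\gamma_1-\gamma_2)}.$$
Then $\alpha(k)\asymp c(k)\epsilon_k$, $c^2(k)\asymp\alpha(k)\nu_k$ and $c(k)\asymp\epsilon_k\nu_k$.

**Theorem 3.3.** Under Assumptions 2.1–2.3 and (11),
$$E\|X(k)-X^*\|^2\le C(\epsilon_k^q+\nu_k),\qquad k\ge1,$$
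in each of the following cases:

(i) $q=1$, without further assumptions;

(ii) $q=2p/(p+1)$, if $f_i=\varphi_i+R_i$ and $R_i$ is a nonnegative multiple of $\|\cdot\|_p$, with $1<p\le2$;

(iii) $q=2$, if $f_i=\varphi_i+R_i$ and $R_i$ is a sum of convex functions of single coordinates.

In (ii) and (iii), each $\varphi_i$ is $\mu$-strongly convex with a Lipschitz gradient. In (i), $C$ depends only on $N$, $\|X(0)\|$ and the constants in the assumptions and in (11).

The exponent in the theorem satisfies
$$\min\{q(\gamma_2-\gamma_1),\,2\gamma_1-\gamma_2\}\le\frac{q\gamma_2}{q+2}\le\frac12,\tag{12}$$
because the middle expression is the average of the two entries with weights proportional to $2$ and $q$. The choice
$$\gamma_2=1,\qquad\gamma_1=\frac{q+1}{q+2},\qquad\alpha_0=\frac2\mu,\qquad k_0=4$$
attains the exponent $q/(q+2)$ with $\mu\alpha(k)\le1/2$. This matches Theorem 3.1.

The proof uses two lemmas, proved in Appendix B under the hypotheses of the theorem.

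**Lemma 3.4.** We have $E\|X(k)\|^2\le C$ and $E\|X(k+1)-X(k)\|^2\le Cc^2(k)$. Moreover, there is a constant $C_1$ such that, whenever $E\|X(k)-X^*\|^2=O(k^{-\varrho})$ with $\varrho\ge0$,
$$E(\|\delta(k)\|-C_1\epsilon_k)_+^2\le C\big(c(k)+\epsilon_k^2k^{-\varrho}\big).\tag{13}$$
In particular, $E\|\delta(k)\|^2\le C(\epsilon_k+\nu_k)^2$.

**Lemma 3.5.** Put $e(k)=\bar x(k)-x^*$, $r_T^2=\epsilon_T^q+\nu_T$ and $T'=\lfloor T/2\rfloor$. For large $T$, there is a deterministic closed convex set $S$, with $0\in S\subseteq\{x:\|x\|\le Cr_T\}$, such that $y(k)=e(k)-P_Se(k)$ satisfies
$$E\langle y(k),\bar d(k)\rangle\ge\tfrac\mu2E\|y(k)\|^2-Cr_T^2,\qquad T'\le k\le T.$$

**Proof of Theorem 3.3.** Conditional balance gives $E[e(k+1)-e(k)|\mathcal F(k-1)]=-\alpha(k)\bar d(k)$. Also, $\|y(k+1)\|\le\|y(k)+e(k+1)-e(k)\|$. By the two lemmas,
$$E\|y(k+1)\|^2\le(1-\mu\alpha(k))E\|y(k)\|^2+C\alpha(k)r_T^2,\qquad T'\le k<T.$$
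Iterating, and using $\|y\|\le\|e\|\le\|y\|+Cr_T$, we get for large $T$
$$E\|e(T)\|^2\le2\exp\big(-\mu\alpha([T',T))\big)E\|e(T')\|^2+Cr_T^2.$$
The coefficient of $E\|e(T')\|^2$ has a limit at most $1/2$. By (12), $r_{T'}^2/r_T^2$ has a limit at most $\sqrt2$. Hence $a_T=E\|e(T)\|^2/r_T^2$ satisfies $a_T\le\frac34a_{T'}+C$ for large $T$, and is bounded. Finally, $\|X-X^*\|^2=N\|e\|^2+\|\delta\|^2$, and $E\|\delta(T)\|^2\le Cr_T^2$. ∎

The next result shows that one fixed problem attains the bound for all step sizes (11).

**Theorem 3.4.** Assume Condition (G) with a fixed connected undirected graph and nonnegative weights. For the $\ell_p$ problem, $1\le p\le2$, and any step sizes (11),
$$E\|X(t)-X^*\|^2\asymp t^{-q(\gamma_2-\gamma_1)}+t^{-(2\gamma_1-\gamma_2)}.$$

**Proof.** Theorem 3.3 gives the upper bound. For the lower bound, start the decomposition (4) at a fixed time after which $\alpha(k)\le1/2$. By (11), its last term is $O(t^{-2})$ in $L^2$. Hence
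$$(E\bar v^2(t))^{1/2}\ge\max\Big\{EB(t),\ \big(\tfrac12EM^2(t)\big)^{1/2}\Big\}-O(t^{-2}).$$

Since $2\ln2>1$, the shortest interval $J=[\tau,t)$ with $\alpha(J)\ge1$ lies in $[t/2,t)$ for large $t$. Thus $|J|\asymp1/\alpha(t)$ and $\ell(J)\asymp1/\epsilon_t$. Lemma 3.3, with $s$ a small constant multiple of $\epsilon_t$, gives $EB(t)\ge\epsilon_t^{q/2}/C$. By (6) and $\Pi(t,k+1)\ge1/8$ on $J$,
$$EM^2(t)\ge|J|c^2(t)/C\asymp\nu_t.$$
These two estimates give the lower bound. ∎

**Remark 3.1.** Since $q\to1$ as $p\downarrow1$, the exponent $\min\{\gamma_2-\gamma_1,2\gamma_1-\gamma_2\}$ of [1] cannot be increased for any step sizes (11). This remains true if the constant in the bound may depend on the problem.

**Remark 3.2.** The LASSO simulation in [1] uses $\gamma_1=0.7$, $\gamma_2=1$ and $\mu\alpha_0=16$, and reports the rate $O(k^{-0.3})$. Theorem 3.3(iii) gives $O(k^{-0.4})$ for these step sizes, and $O(k^{-1/2})$ if $\gamma_1=3/4$.

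### D. Discussion on the assumptions

The lower bounds concern recursion (1) with additive link noises. They do not cover algorithms that change the update or the transmitted messages, such as the scheme in [11]. We have not optimized their dependence on $N$.

The hinge problems depend on $T$, as is usual in finite-horizon lower bounds. The $\ell_p$ problems are fixed, and their optimal exponents approach $1/3$ without reaching it.

## IV. Conclusions

The order $T^{-1/3}$ obtained in [1] is the optimal worst-case mean square rate of algorithm (1) under Assumptions 2.1–2.3. Adaptive rules with nonnegative subgradient step sizes cannot improve it. Under the conditions of Theorem 3.1, neither can weight design or averaging. Structure in the regularizer does improve it: over the predetermined step sizes considered here, the optimal exponent is $p/(2p+1)$ for $\ell_p$ norms with $1<p\le2$, and $1/2$ for separable regularizers. The sharp dependence on the size and topology of the network is left for future work.

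## Appendix A. Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** Put $\vartheta=s/(Nr)=(s/s_0)^{1-q/2}\le1$. Either hypothesis implies $\sum_i|u_i|>\vartheta\sum_iv_i$, so some node has $|u_i|>\vartheta v_i$. Since $H_v\le0$ everywhere, it suffices to show that $-H_v\ge Nr$ at this node.

- For the hinge problem, $\vartheta=\beta$, so $-H_v=\beta=Nr$.
- For $p=1$, we have $\vartheta=1$ and $u_i=v_i<0$, so $-H_v=2\ge Nr$.
- For $1<p\le2$ and $v_i\le0$, we have $x_i\ne0$ and $-H_v\ge1\ge Nr$.
- For $1<p\le2$ and $v_i>0$, the mean value theorem gives
$$-H_v\ge1-(1+\vartheta^p)^{-(p-1)/p}\ge\frac{p-1}{p\,2^{3/2}}\vartheta^p\ge s_0\vartheta^p=Nr.\qquad∎$$

**Proof of Lemma 3.2.** Let $I_k=\{\max_i|u_i(k)|\le s\}$. Call $k$ *quiet* if $P(I_k)>3/4$. Any two quiet times $k<l$ satisfy
$$P(I_k\cap I_l)>1/2.\tag{A.1}$$
Write $u(j)=(u_i(j))_i$ and $\phi(j)=(H_u(x_i(j)))_i$. Then
$$u(j+1)=Q_ju(j)+\alpha(j)(g-\phi(j))+w_u(j),\qquad Q_j=(1-\alpha(j))I-c(j)\mathcal L(j).\tag{A.2}$$
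The $Q_j$ are deterministic, and the $w_u(j)$ are independent centered Gaussian vectors.

*Claim 1. If $k<l$ are quiet and $\alpha([k,l))+\ell([k,l))\le1/3$, then $\alpha([k,l))<s$.*

Every product $Q$ of consecutive $Q_j$ from $[k,l)$ satisfies $\|Q-I\|\le\exp(1/3)-1<1/2$. With $\mathbf n=g/\|g\|$, it follows that
$$\langle\mathbf n,Q(g-\phi(j))\rangle\ge\tfrac12\|g\|-\tfrac32K\sqrt N\ge3\sqrt N.$$
Iterate (A.2) from $k$ to $l$, and take the inner product with $\mathbf n$. On $I_k\cap I_l$, the accumulated noise $Z$ satisfies
$$Z\le\tfrac52\sqrt N\,s-3\sqrt N\,\alpha([k,l)).$$
If $\alpha([k,l))\ge s$, this forces $Z<0$. Since $Z$ is centered Gaussian, possibly degenerate, this contradicts (A.1).

*Claim 2. If $k<l$ are quiet and $\alpha(k)\ge s/\kappa$, then $a:=\sum_{k<j<l}\alpha(j)>\kappa\alpha(k)$.*

Suppose that $a\le\kappa\alpha(k)$. Then $\Pi(l,k+1)\ge1-a\ge1/2$. Average (A.2) over the nodes and iterate. On $I_k\cap I_l$,
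$$\big|Z-\Pi(l,k+1)\alpha(k)\bar\phi(k)\big|\le2s+Ka\le\frac{\alpha(k)}{4N},\tag{A.3}$$
where now $Z=\sum_{k\le j<l}\Pi(l,j+1)\bar w_u(j)$. This variable is centered Gaussian and independent of $\bar\phi(k)$.

In the hinge problem, $\phi_i\in\{-2,-1,2N,2N+1\}$. The sum of these numbers is at most $-N$ if all are negative, and at least $2$ otherwise. Thus $|\bar\phi(k)|\ge2/N$. So (A.3) forces $Z$ to be nonzero with the sign of $\bar\phi(k)$, which has probability at most $1/2$.

In the $\ell_p$ problems, the subgradient noise gives $Z$ a standard deviation of at least $\alpha(k)/(2\sqrt N)$. Bounding its density shows that (A.3) has probability at most $(2\pi N)^{-1/2}<1/2$. Both cases contradict (A.1).

*Counting.* Call $\alpha(J')$ the mass of a set of times $J'$. Let $m$ be the mass of the nonquiet times in $J$. Apply Claim 2 to consecutive quiet times. The gaps between them are disjoint, and the last quiet time has mass at most $1/2$. Hence the quiet times with $\alpha(k)\ge s/\kappa$ have total mass at most $1/2+m/\kappa$.

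Next, divide $J$ into groups according to the value of
$$\big\lfloor3\alpha([\tau,k))+3\ell([\tau,k))\big\rfloor.$$
There are at most $6(1+\ell(J))$ groups. In each group, apply Claim 1 to the first and last quiet times with $\alpha(k)<s/\kappa$, if they are distinct. The mass of all such times in the group is at most $s+s/\kappa\le2s/\kappa$. Their total mass is therefore at most $12s(1+\ell(J))/\kappa\le1/4$.

Consequently,
$$1\le\alpha(J)\le m+\tfrac12+m/\kappa+\tfrac14,$$
so $m\ge\kappa/8$. Each nonquiet time has $P(I_k^c)\ge1/4$, which proves the lemma. ∎

**Proof of Lemma 3.3.** Fix $k\in J$ and omit the time index. By (4), $\bar v\le B+M$. The symmetry of $M$ gives
$$P(\bar v>r)\le P(B>r/2)+P(M<-r/2)\le2P(B>r/2)+P(\bar v<0).$$
No independence between $B$ and $M$ is used. By Lemma 3.1 and Markov's inequality,
$$P(I_k^c)\le P(D\ge r)+P(\bar v>r)\le2P(D\ge r)+2P(B>r/2)\le\frac{2ED(k)+4EB(k)}r.$$
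Since $\Pi(t,k)\ge1/8$ for $\tau\le k\le t$, we have $B(k)\le8B(t)$ and $\sum_{k\in J}\alpha(k)D(k)\le8B(t)$. Multiply the last display by $\alpha(k)$ and sum over $J$. Lemma 3.2 gives $\kappa/32\le64EB(t)/r$. ∎

## Appendix B. Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** By (2), the assumptions and $\alpha(k)\le Cc(k)$, the noise $w(k)$ is a martingale difference and
$$E\|X(k+1)-X(k)\|^2\le Cc^2(k)\big(1+E\|X(k)\|^2\big).$$
The matrix $E[\widehat{\mathcal L}(k)|\mathcal F(k-1)]$ is the Laplacian of an undirected graph with nonnegative weights. It is therefore positive semidefinite and annihilates $\mathbf 1$. Strong convexity gives $\langle d,X\rangle\ge\frac\mu2\|X\|^2-C$. Thus
$$E\|X(k+1)\|^2\le\big(1-\mu\alpha(k)+Cc^2(k)\big)E\|X(k)\|^2+C\alpha(k)+Cc^2(k).$$
Since $c^2(k)=o(\alpha(k))$, the first two assertions follow.

For (13), we use blocks of length $h$ as in [1], but measure the distance of $\delta$ to a ball. Fix a large $k$ and put $c=c(k)$. Let $S$ be the ball of radius $C_1\epsilon_k$ about zero, and let $y(t)=\delta(t)-P_S\delta(t)$. This vector is a nonnegative multiple of $\delta(t)$, so it is orthogonal to the consensus subspace. For a multiple $t$ of $h$ in $[k/2,k-h]$,
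$$E\|y(t+h)\|^2\le E\|y(t)\|^2+2E\langle y(t),X(t+h)-X(t)\rangle+Cc^2.$$

Expand the inner product by (2), and write $y=y(t)$. The noises contribute zero. The other terms are bounded as follows.

- With $X(j)$ replaced by $X(t)$, Assumption 2.3 and $c(j)\ge c$ bound the consensus terms above by
$$-\theta cE[\|y\|\|\delta(t)\|]=-\theta cE\|y\|^2-\theta C_1c\epsilon_kE\|y\|.$$
- This replacement costs at most $Cc^2(E\|y\|^2)^{1/2}$. This follows by conditioning on $\mathcal F(j-1)$ and using the increment bound.
- Since $\|d(j)\|\le C+C\|X(j)-X^*\|$, the subgradient terms contribute at most
$$C_2c\epsilon_kE\|y\|+Cc\epsilon_kk^{-\varrho/2}(E\|y\|^2)^{1/2},$$
where $C_2$ depends on neither $C_1$ nor $\varrho$.

Take $C_1=C_2/\theta$. Young's inequality yields
$$E\|y(t+h)\|^2\le(1-\theta c)E\|y(t)\|^2+Cc\big(c+\epsilon_k^2k^{-\varrho}\big).$$
Iterate over the complete blocks in $[k/2,k]$. There are at least $k/(2h)-2$ of them, so the initial term contributes $O(c)$, as $\gamma_1<1$. The remaining fewer than $h$ steps change the $L^2$ norm of $y$ by $O(c)$. This proves (13). Taking $\varrho=0$ and using $c(k)\asymp\epsilon_k\nu_k$ gives the last assertion. ∎

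**Proof of Lemma 3.5.** Write $r=r_T$, and omit the time index $k\in[T',T]$. Choose $d_i^*\in\partial f_i(x^*)$ with $\sum_id_i^*=0$.

*Case (i).* Take $S=\{0\}$, so that $y=e=x_i-x^*-\delta_i$ for each $i$. Strong monotonicity gives
$$N\langle e,\bar d\rangle\ge\mu N\|e\|^2-\|d-d^*\|\|\delta\|.$$
By Lemma 3.4, the last product has expectation at most $C(\epsilon_T+\nu_T)=Cr^2$.

In the other cases, write $d_i=\nabla\varphi_i(x_i)+\pi_i$ and $d_i^*=\nabla\varphi_i(x^*)+\pi_i^*$. For any set $S$ of the required size, $\|x_i-(x^*+y)\|\le Cr+\|\delta\|$. Smoothness and strong convexity then give
$$\langle y,\nabla\varphi_i(x_i)-\nabla\varphi_i(x^*)\rangle\ge\tfrac\mu2\|y\|^2-C(r^2+\|\delta\|^2).$$
Since $E\|\delta\|^2\le Cr^2$, it remains to prove
$$E\langle y,\pi_i-\pi_i^*\rangle\ge-Cr^2.\tag{B.1}$$

*Case (ii).* We use the classical uniform smoothness of $\ell_p$. The function $\operatorname{sgn}(a)|a|^{p-1}$ is $(p-1)$-Hölder with constant at most $2$, so
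$$|a+a'|^p\le|a|^p+p\operatorname{sgn}(a)|a|^{p-1}a'+2|a'|^p.$$
Sum over the coordinates and use the concavity of $t^{1/p}$. For $z\ne0$, this gives
$$R_i(z+\delta_i)-R_i(z)-\langle\nabla R_i(z),\delta_i\rangle\le C\|\delta_i\|^p\|z\|^{1-p}.\tag{B.2}$$

Let $S$ be the ball of radius $r$. If $y\ne0$, then $\|e\|>r$, so one of the points $z\in\{x^*,\,x^*+e/2\}$ has $\|z\|\ge r/4$. For this point, $\langle\nabla R_i(z)-\pi_i^*,e\rangle\ge0$: the difference vanishes if $z=x^*$, and monotonicity applies otherwise. Convexity also gives
$$R_i(z+\delta_i)\ge R_i(x_i)+\langle\pi_i,z-\bar x\rangle,\qquad R_i(x_i)\ge R_i(z)+\langle\nabla R_i(z),x_i-z\rangle.$$
Adding these inequalities and using (B.2),
$$\langle\pi_i-\nabla R_i(z),\bar x-z\rangle\ge-C\|\delta\|^pr^{1-p}.$$
Here $\bar x-z$ equals $e$ or $e/2$, and $y$ is $e$ times a factor in $[0,1]$. Hence
$$\langle y,\pi_i-\pi_i^*\rangle\ge-C\|\delta\|^pr^{1-p}.$$
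Since $q=2p/(p+1)$, we have $E\|\delta\|^p\le C(\epsilon_T+\nu_T)^p\le Cr^{p+1}$. This proves (B.1).

*Case (iii).* Now $r^2=\epsilon_T^2+\nu_T$. Let $S$ be the cube about zero with half-width $r+C_1\epsilon_{T'}$, and put $Y=(\|\delta\|-C_1\epsilon_k)_+$.

If $|e_l|>\|\delta\|$, then the $l$th coordinate of $x_i-x^*$ has the sign of $e_l$. By one-dimensional monotonicity, this coordinate contributes nonnegatively to $\langle y,\pi_i-\pi_i^*\rangle$. Every other coordinate satisfies
$$|y_l|\le(Y-r)_+\le\min\{Y,Y^2/r\}.$$
The subgradients of $R_i$ grow at most linearly, so
$$\langle y,\pi_i-\pi_i^*\rangle\ge-CY^2/r-C\|X-X^*\|Y.$$

Theorem 3.3(i), whose proof needs only Case (i) above, gives $E\|X-X^*\|^2\le Ck^{-\varrho}\le Cr$ with $\varrho=\min\{\gamma_2-\gamma_1,2\gamma_1-\gamma_2\}$. By (13),
$$EY^2\le C(\epsilon_T\nu_T+\epsilon_T^2r)\le Cr^3.$$
The Cauchy–Schwarz inequality now gives (B.1). ∎
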